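# A Sharp Sensor Threshold for Online Feedback Optimization of Generic Smooth Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online Feedback Optimization (OFO) relies on an input-output sensitivity that changes with unmeasured disturbances. We determine how many sensors are needed to follow these changes without losing an order in the tracking error. We consider smooth static plants with $n$ inputs, $p$ outputs and $m$ disturbances. The disturbances move by at most $\delta$ per step, sensor errors are at most $\delta^2$, and the cost is strongly convex in the input. The threshold is

$$p^*=m+\lfloor m/(n+1)\rfloor .$$

If $p\ge p^*$, the optimum of almost every such plant can be tracked with error $O(\delta)$ when the model is known. For each $k\ge3$, a model-free controller attains $O(\delta^{1-1/k})$ on a $C^k$ neighborhood of the plant, outside a number of learning steps polynomial in $1/\delta$. If $p<p^*$, there are costs and an open set of plants for which the best worst-case error of deterministic controllers is $\Theta(\sqrt\delta)$, even with an exact model. On these plants, randomized controllers have worst-case expected error $\Omega(\delta^{4/5})$. We also give a two-bus grid in which one extra sensor improves the optimal error from order $\sqrt\delta$ to order $\delta$.

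## I. Introduction

Distribution grids must be operated close to an optimum that moves with the loads, although few loads are measured. OFO does this by running an optimization algorithm in closed loop with the grid [1], [2]. Suppose that the disturbances move by $\delta$ per step and the cost is strongly convex. Given the exact input-output sensitivity, OFO then has tracking error $O(\delta)$. However, this sensitivity itself depends on the unmeasured disturbances.

Picallo, Ortmann, Bolognani and Dörfler [3] learn the sensitivity with a Kalman filter and a persistent excitation. Their tracking bound has three terms: the motion of the optimum, the excitation amplitude, and the estimation error. The first is $O(\delta)$. We ask when some controller can bring the whole error down to that order. The analysis in [3] represents a disturbance change by two independent noises, one in the sensitivity and one in the output. In an actual plant both have the same cause, so sufficiently many outputs should reveal how the sensitivity has changed.

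Three lines of work are close to this question. First, the excitation in [3] has been refined in [4], and other model-free controllers work with cost evaluations [5], [6]. The recent analysis [6] certifies stationarity up to order $\sqrt\delta$. Exact tracking is possible given a dynamic model of the disturbance [7], which we do not assume. Second, the null space method and neighboring-extremal control infer the optimum from measured outputs [8], [9]. They linearize a known model and need a disturbance Jacobian of full column rank. Over a whole operating range, that rank condition is generic only for $p\ge 2m$, as in Whitney's immersion theorem [10]. Finally, generic identifiability is known for constant parameters [11] and for unknown functions in differential equations [12]. These results do not charge for the experiment, whereas here every probe adds to the tracking error.

We make four contributions, in the setting of Section II.

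1. We give a rank condition under which probes of size $O(\delta)$ suffice, even where the disturbance Jacobian is singular. For plants that distinguish constant disturbances, it yields error $O(\delta)$ with a model and $O(\delta^{1-1/k})$ without one.
2. We prove that a nondegenerate failure of this condition forces error $\Omega(\sqrt\delta)$ on deterministic controllers. It forces expected error $\Omega(\delta^{4/5})$ on randomized ones, including that of [3] with any tuning.
3. We show that the condition is generic from $p^*$ sensors on, and can fail robustly with fewer. To our knowledge this threshold is new.
4. We exhibit both behaviors in the AC power flow equations.

Section II states the problem, Section III presents the results, Section IV treats the grid example, and Section V concludes. The proofs are in the Appendix.

## II. Preliminaries: Plant, Optimization Problem and Tracking Error

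### A. Plant Model

Let $n,m,p\ge1$. The input $u$ lies in a compact box $\mathcal U\subset\mathbb R^n$ and the disturbance $d$ in a closed ball $\mathcal D\subset\mathbb R^m$, both with nonempty interior. A *plant* is a smooth ($C^\infty$) map $h$ from a neighborhood of $\mathcal U\times\mathcal D$ to $\mathbb R^p$. The measurements are

$$y_t=h(u_t,d_t)+\nu_t,\qquad \|d_{t+1}-d_t\|\le\delta,\qquad \|\nu_t\|\le\delta^2. \tag{1}$$

Sequences $d_t\in\mathcal D$ and $\nu_t$ that obey these bounds are *admissible*.

### B. Optimization Problem

Let $f:\mathbb R^n\to\mathbb R$ be smooth and strongly convex, and let $g:\mathbb R^p\to\mathbb R$ be smooth. As in [3], the target is

$$u^*(d)=\arg\min_{u\in\mathcal U}\Phi(u,d),\qquad \Phi(u,d)=f(u)+g(h(u,d)).$$

**Assumption 1.** $\nabla_u^2\Phi\succ0$ on $\mathcal U\times\mathcal D$.

Under this assumption $u^*$ is well defined and Lipschitz, and it is smooth wherever its value is interior to $\mathcal U$.

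### C. Tracking Error

A controller knows $f,g,\mathcal U,\delta$ and chooses $u_t\in\mathcal U$ from $y_0,\dots,y_{t-1}$. For a set $\mathcal H$ of plants, define

$$E_\delta(\mathcal H)=\inf_{\text{deterministic controllers}}\ \sup_{h\in\mathcal H}\ \sup_{\text{admissible }d,\nu}\ \limsup_{t\to\infty}\|u_t-u^*(d_t)\|.$$

The choice $\mathcal H=\{h\}$, written $E_\delta(h)$, corresponds to an exact model. For model-free operation we fix $k\ge3$ and use the set $\mathcal H_k$ of all plants within distance $r$ of $h$ in $C^k(\mathcal U\times\mathcal D)$. The radius $r>0$ is sufficiently small and independent of $\delta$.

All statements are for sufficiently small $\delta$. Constants may depend on the plant, the costs, the domains, $k$ and $r$, but not on $\delta$ or $t$.

## III. Sensor Requirements of Online Feedback Optimization

### A. Blind Points

At the point $(u^*(d),d)$, write

$$D=\nabla_dh,\qquad D_i=\partial_{u_i}\nabla_dh,\qquad D_\kappa=\textstyle\sum_j\kappa_j\,\partial_{d_j}\nabla_dh .$$

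These are $p\times m$ matrices. A disturbance change along $\kappa\in\ker D$ leaves the outputs unchanged to first order, but changes the $i$-th column of the sensitivity at the rate $D_i\kappa$. If $D_i\kappa$ lies in the range of $D$, a further small drift can mask the response to a probe of $u_i$.

**Definition 1.** A point $d\in\mathcal D$ is *blind* if some unit vector $\kappa$ satisfies

$$D\kappa=0,\qquad \operatorname{rank}[D,\ D_1\kappa,\dots,D_n\kappa]<m. \tag{2}$$

A blind point is *regular* if $d$ and $u^*(d)$ are interior points and $\kappa$ can be chosen so that, in addition,

- (R1) $D_i\kappa\in\operatorname{range}D$ for all $i$;
- (R2) $\operatorname{rank}[D,\ D_\kappa]=p$;
- (R3) $\nabla u^*(d)\kappa\ne0$.

A plant is *separating* if distinct $d\in\mathcal D$ give distinct maps $h(\cdot,d)$ on $\mathcal U$.

### B. Tracking without Blind Points

Our model-free controller uses two routines, whose constants are fixed in Appendix A.

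A *cycle* around $\bar u$ applies the inputs $u^0=\bar u$ and $u^i=\bar u+\sigma s_ie_i$, $i=1,\dots,n$. Here $\sigma=A\delta$ for a constant $A$, and the sign $s_i=\pm1$ points from $\bar u$ towards the center of $\mathcal U$, with $s_i=1$ in case of a tie.

A *calibration* runs finite-difference gradient descent for $O(\log(1/\delta))$ steps and then records the outputs on a fixed finite set of inputs. It returns the last iterate $\bar u\in\mathcal U$ and the record $\bar z$, both rounded to fixed grids with accuracy $\delta$.

> **Algorithm 1: OFO with stored calibrations**
>
> 1. Calibrate to obtain $(\bar u,\bar z)$. Start with an empty table.
> 2. Run a cycle around $\bar u$. Form a key from $\bar u$, $\bar z$ and the $n+1$ outputs, each quantized to a cube of diameter $\delta^2$.
> 3. If the key is new, calibrate and store the result under this key.
> 4. Replace $(\bar u,\bar z)$ by the pair stored under the key, and go to step 2.

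The algorithm never evaluates a model. It depends on the plant only through its tuning constants.

**Proposition 1.** *Let $h$ satisfy Assumption 1, be separating, and have no blind point.*

*(a) $E_\delta(h)=O(\delta)$. This order is exact if $u^*$ is not constant.*

*(b) For every plant in $\mathcal H_k$ and all admissible sequences, Algorithm 1 has error $O(\delta^{1-1/k})$ outside its calibrations. Their total duration is bounded by a polynomial in $1/\delta$. Hence $E_\delta(\mathcal H_k)=O(\delta^{1-1/k})$. This order is exact if $\nabla_d\Phi(u^*(d),d)\neq0$ for some interior $d$ with interior $u^*(d)$.*

*Proof:* See Appendix A.

### C. Lower Bounds at a Blind Point

**Proposition 2.** *Let $h$ satisfy Assumption 1 and have a regular blind point.*

*(a) Both $E_\delta(h)$ and $E_\delta(\mathcal H_k)$ are $\Theta(\sqrt\delta)$. The lower bound holds even with exact sensors.*

*(b) There are random admissible sequences $d_t,\nu_t$, independent of the controller, for which every randomized controller, even one that knows $h$, satisfies*

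$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\|u_t-u^*(d_t)\|\ge c\,\delta^{4/5},\qquad c>0.$$

*Proof:* See Appendix B.

Part (b) concerns the expected error, which is the quantity that [3] bounds under its random-walk approximation. On an actual plant with a regular blind point, no estimator, step size or excitation can guarantee that this error is of the order of the motion of the optimum.

**Remark 1.** A controller that uses only cost values sees the scalar plant $g\circ h$. Suppose that, at a point with $d$ and $u^*(d)$ interior, $\nabla_d\Phi\ne0$ and some $\kappa\perp\nabla_d\Phi$ satisfies (R3). Then this scalar plant has a regular blind point. If $h$ also meets the hypotheses of Proposition 1, Algorithm 1 is better by a power of $\delta$ than every deterministic method based on cost values alone.

### D. The Sensor Threshold

We express genericity through polynomial perturbations, as in [13]. Let $\mathcal P$ be the space of polynomial maps $\mathbb R^{n+m}\to\mathbb R^p$ of degree at most $2m+1$.

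**Proposition 3.** *Let $p^*=m+\lfloor m/(n+1)\rfloor$ and let $h_0$ be any plant. For Lebesgue-almost every $P\in\mathcal P$, the plant $h=h_0+P$ is separating and, if it satisfies Assumption 1, has the following properties.*

*(a) If $p\ge p^*$, it has no blind point.*

*(b) If $p<p^*$, and if $u^*(d)$ is interior and $\nabla g(h(u^*(d),d))\ne0$ for all $d\in\mathcal D$, then it has either no blind point or a regular one.*

*The threshold cannot be lowered:*

*(c) Let $p<p^*$, $f(u)=\frac12\|u\|^2$, $g(y)=y_1$, $\mathcal U=[-2,2]^n$, and let $\mathcal D$ be the unit ball. There is a nonempty $C^3$-open set of plants that satisfy Assumption 1 and have a regular blind point.*

*Proof:* See Appendix C.

Thus Proposition 1 applies to almost every plant that satisfies Assumption 1 and has at least $p^*$ sensors. With one sensor fewer, Proposition 2 applies on an open set. Under the conditions of (b) there is generically no intermediate rate: $E_\delta(h)$ is either $O(\delta)$ or $\Theta(\sqrt\delta)$.

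**Remark 2.** Inputs substitute for sensors. Setting $n=0$ formally gives Whitney's count $2m$. One input lowers the count to $\lfloor3m/2\rfloor$, and $n\ge m$ inputs lower it to $m$.

## IV. Test Case

### A. Setup

A bus is connected to a slack bus at 1 p.u. through a lossless line of unit reactance. Its active injection is $d_1$. Its reactive injection is $Q=d_2+u$, where $u$ is supplied by an inverter. The squared voltage magnitude $y$ solves $d_1^2+(y-Q)^2=y$, so on the high-voltage branch

$$y=\tfrac12+Q+\omega,\qquad \omega=\sqrt{\tfrac14+Q-d_1^2}.$$

Take $f=u^2/2$ and $g=(y-1)^2/2$. At $d=(-0.3,-0.225)$ and $u=0.225$ we have $\omega=0.4$ and $y=0.9$, and the sensitivity is $H=1+1/(2\omega)=2.25$. Hence

$$\partial_u\Phi=u+(y-1)H=0,\qquad \partial_u^2\Phi=1+H^2+\frac{1-y}{4\omega^3}>0 .$$

Assumption 1 therefore holds for small sets $\mathcal U$ and $\mathcal D$ centered at this point.

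### B. Results

*1) Voltage sensor only.* Here $D=[-d_1/\omega,\ H]$ has rank one, so (R1) and (R2) hold. Its kernel is spanned by $(2\omega+1,\,2d_1)$. The derivative of $H$ along this vector is $d_1/\omega^2\ne0$. Since $y\ne1$, (R3) follows. The optimal error is $\Theta(\sqrt\delta)$, even with exact line data.

*2) Voltage and active power sensors.* Add $d_1$ as a second output that does not enter the cost. Now $D$ is invertible, so no point is blind. The plant is separating because $y$ increases strictly with $d_2$. The conditions for exactness in Proposition 1 also hold. The optimal error is $\Theta(\delta)$ with a model and $\Theta(\delta^{1-1/k})$ on $\mathcal H_k$. This particular plant needs only two of the $p^*=3$ sensors.

## V. Conclusion and Outlook

Whether the excitation and estimation terms in the bound of [3] can be made as small as the drift depends on the sensors. For generic smooth plants with a strongly convex cost and sensor errors at most $\delta^2$, a total of $m+\lfloor m/(n+1)\rfloor$ outputs allows this with a model, and up to a factor $\delta^{-1/k}$ without one. With fewer outputs it can be impossible for every controller.

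Algorithm 1 establishes an achievable rate, but its table is very large and its calibrations move far from the optimum. A recursive estimator with the same rate would be valuable. We have not determined the best exponent in Proposition 2(b), nor the effect of larger sensor errors. Finally, power flow maps are structured and need not be generic, so for a given grid one should test (2) directly.

## Appendix A: Proof of Proposition 1

For small $r$, the plants in $\mathcal H_k$ share a $C^k$ bound, bounds $\eta I\preceq\nabla_u^2\Phi\preceq LI$ with $\eta>0$, and a Lipschitz constant $L_*$ for $u^*$. The first lemma is standard and needs only Assumption 1.

**Lemma 1.** *For $2\le j\le k$ there is a model-free iteration whose iterates are within $O(\delta^{1-1/j})$ of the current optimum after $O(\log(1/\delta))$ steps. Its inputs are within $O(\delta^{1/j})$ of its iterates.*

*Proof.* Let $\lambda=\delta^{1/j}$. From the iterate $u$, measure $f(u_t)+g(y_t)$ at $j$ points with spacing $\lambda$ along each coordinate, moving towards the center of $\mathcal U$. This takes $nj$ steps, so drift and sensor errors change the values by $O(\delta)$. Differentiating the interpolating polynomials gives $\nabla_u\Phi(u,d_t)$ with error $O(\lambda^{j-1}+\delta/\lambda)=O(\delta^{1-1/j})$. A projected gradient step of size $1/L$ then turns an error $e$ into at most $(1-\eta/L)e+O(\delta^{1-1/j})$. Iterating proves the claim. ∎

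The next lemma is the key step. It shows that one cycle determines the disturbance locally up to $O(\delta)$, although the disturbance moves during the cycle.

**Lemma 2.** *If $h$ has no blind point, there are constants $A,B\ge1$ and $\rho>0$ such that the following holds for every plant in $\mathcal H_k$, again denoted by $h$. Let $u^0,\dots,u^n$ be a cycle around $\bar u$. Let $(d^i)$ and $(\tilde d^i)$ be sequences in $\mathcal D$ with steps at most $\delta$. If*

$$\|\bar u-u^*(d^0)\|\le\rho,\qquad \|\tilde d^0-d^0\|\le\rho,\qquad \|h(u^i,\tilde d^i)-h(u^i,d^i)\|\le3\delta^2\quad(0\le i\le n),$$

*then $\|\tilde d^0-d^0\|\le B\delta$.*

*Proof.* Let $\operatorname{dist}(X)$ be the distance from $X$ to the matrices of rank less than $m$. By compactness there is $\mu>0$ with

$$\|D\kappa\|+\operatorname{dist}([D,D_1\kappa,\dots,D_n\kappa])\ge\mu \tag{3}$$

for all $d\in\mathcal D$ and all unit $\kappa$. The optimum depends continuously on the plant, uniformly in $d$. After decreasing $\mu$ and $r$, (3) therefore holds throughout $\mathcal H_k$.

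Put $z^i=\tilde d^i-d^i$ and $\varepsilon=\|z^0\|$. Suppose that $\varepsilon>B\delta$, and let $\kappa=z^0/\varepsilon$. Evaluate $D,D_i$ at $(u^*(d^0),d^0)$. In this proof the implied constants do not depend on $A,B,\rho$. Define

$$M^i=\int_0^1\nabla_dh(u^i,d^i+\tau z^i)\,d\tau .$$

Then $\|M^iz^i\|\le3\delta^2$ and $\|z^i-z^0\|\le2n\delta$. The $C^3$ bound gives

$$M^0=D+O(\rho),\qquad M^i-M^0=\sigma s_iD_i+O(\delta+\sigma\rho+\sigma^2).$$

Divide the identity

$$(M^i-M^0)z^i+M^0(z^i-z^0)=M^iz^i-M^0z^0$$

by $\sigma s_i\varepsilon$. Since $z^i/\varepsilon=\kappa+O(1/B)$ and $\delta^2/(\sigma\varepsilon)\le1/(AB)$, we obtain

$$D_i\kappa+M^0w_i=O(\theta),\qquad w_i=\frac{z^i-z^0}{\sigma s_i\varepsilon},\qquad \theta=\frac1A+\frac1B+\rho+\sigma .$$

The matrix $M=M^0(I-\kappa\kappa^T)$ has rank less than $m$, and $\|M-M^0\|=\|M^0\kappa\|\le3\delta^2/\varepsilon$. Since $\|w_i\|\le2n/(A\varepsilon)$, we have $\|(M-M^0)w_i\|\le6n/(AB^2)$. Consequently

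$$\|D\kappa\|=O(\theta),\qquad [D,D_1\kappa,\dots,D_n\kappa]=M[I,-w_1,\dots,-w_n]+O(\theta).$$

Now (3) gives $\mu\le K\theta$ for a constant $K$. Choose $1/A$, $1/B$ and $\rho$ at most $\mu/(5K)$. For small $\delta$ also $\sigma\le\mu/(5K)$, which is a contradiction. ∎

**Coarse localization.** Let $\rho'=\rho/(2+L_*)$. Since $h$ is separating, the compact set of pairs with $\|d-d'\|\ge\rho'$ is covered by finitely many open sets $\{h(v,d)\ne h(v,d')\}$, $v\in\mathcal U$. Hence there are a finite set $V\subset\mathcal U$ and $\beta>0$ such that $Z(d)=(h(v,d))_{v\in V}$ satisfies

$$\|Z(d)-Z(d')\|\le\beta\ \Longrightarrow\ \|d-d'\|<\rho'. \tag{4}$$

After decreasing $\beta$ and $r$, this holds throughout $\mathcal H_k$. Applying the inputs in $V$ one after another measures $Z(d_t)$ up to $O(\delta)$.

**Upper bound in (a).** Apply the inputs in $V$ and choose $\hat d\in\mathcal D$ with $Z(\hat d)$ closest to the record. By (4), $\|\hat d-d_t\|\le\rho'$.

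Suppose this inequality holds at the start $t$ of a cycle, and run the cycle around $u^*(\hat d)$. Choose a sequence $(\tilde d^i)$ in $\mathcal D$, with steps at most $\delta$ and $\|\tilde d^0-\hat d\|\le\rho'$, that reproduces each measurement within $\delta^2$. One exists because the true sequence qualifies. Lemma 2 gives $\|\tilde d^0-d_t\|\le B\delta$.

Replace $\hat d$ by $\tilde d^0$. The next cycle starts with an estimation error of at most $(B+n+1)\delta\le\rho'$, so the argument repeats. From the second cycle on, the tracking error is at most $\sigma+L_*(B+2n+1)\delta$.

**Upper bound in (b).** Let $\gamma=\delta^{1-1/k}$. A calibration uses Lemma 1 with $j=k$, followed by the inputs in $V$. Note that $\delta\log(1/\delta)=o(\gamma)$. Hence a calibration that follows a cycle started at time $t'$ returns a pair with

$$\|\bar u-u^*(d_{t'})\|\le C_1\gamma,\qquad \|\bar z-Z(d_{t'})\|\le C_1\gamma \tag{5}$$

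for a constant $C_1$. The initial calibration satisfies (5) with $t'=0$.

We claim that, at the start $t$ of every cycle, the current pair satisfies

$$\|\bar u-u^*(d_t)\|\le2C_1\gamma,\qquad \|\bar z-Z(d_t)\|\le2C_1\gamma. \tag{6}$$

Directly after a calibration this follows from (5), since the disturbance has moved by $o(\gamma)$.

Otherwise, suppose that the cycle at time $t$ produces a key first seen in the cycle at time $t'$, and that (6) holds at both times. The two cycles share $\bar z$, so (4) gives $\|d_t-d_{t'}\|\le\rho$. They also share $\bar u$ and the quantized outputs, so their noise-free outputs differ by at most $3\delta^2$. Lemma 2 gives $\|d_t-d_{t'}\|\le B\delta$. The stored pair satisfies (5), and therefore satisfies (6) at time $t+n+1$. This proves the claim by induction.

By (6), the error during every cycle is $O(\gamma)$. A key is a quantized point of a bounded set of fixed dimension, so the number of keys is polynomial in $1/\delta$. As in learning by memorization [14], each key causes at most one calibration.

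**Exactness in (a).** Subdivide a segment whose endpoints have different optima. This yields $d,d'$ with $\|d-d'\|\le\delta$ and $\|u^*(d)-u^*(d')\|\ge c\delta$. Since $u_t$ is determined by the past, we can let $d_t\in\{d,d'\}$ be the point whose optimum is farther from $u_t$.

**Exactness in (b).** Let $d_0$ be the assumed point and $u_0=u^*(d_0)$. Let $a$ be the unit vector along $\nabla_d\Phi(u_0,d_0)$. Take a smooth, compactly supported $\chi$ with $|\chi|\le1$, $\chi(0)=0$ and $\nabla\chi(0)=e_1$. Take a smooth cutoff $\zeta$, supported in the interior of $\mathcal D$ and equal to one near $d_0$. Set

$$\varphi(u)=c\,\delta\,\chi\big((u-u_0)/\delta^{1/k}\big),\qquad \tilde h(u,d)=h\big(u,\ d+\zeta(d)\varphi(u)a\big).$$

Since $\|\varphi\|_{C^k}=O(c)$, a small fixed $c\le1/2$ ensures $\tilde h\in\mathcal H_k$.

The plant $\tilde h$ with the admissible disturbance $\tilde d_t=d_0-\varphi(u_t)a$ produces the same outputs as $h$ with the constant disturbance $d_0$. The inputs in the two cases therefore coincide. However, the cost of $\tilde h$ satisfies

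$$\|\nabla_u\tilde\Phi(u_0,d_0)\|=c\gamma\,\|\nabla_d\Phi(u_0,d_0)\|.$$

This gradient is $L$-Lipschitz in $u$ and $u_0$ is interior, so $\|\tilde u^*(d_0)-u_0\|=\Omega(\gamma)$. Also $\|\tilde u^*(\tilde d_t)-\tilde u^*(d_0)\|=O(\delta)$. Thus the limiting error is $\Omega(\gamma)$ in at least one of the two cases. ∎

## Appendix B: Proof of Proposition 2

The upper bound in (a) is Lemma 1 with $j=2$. For the lower bounds we present the controller with a new two-way ambiguity in each epoch, a scheme familiar from [15]. The work lies in hiding this ambiguity from all outputs of one fixed, known plant.

Translate the blind point and its optimum to the origin, and let $b=\nabla u^*(0)\kappa\ne0$. By (R1) there is $W=[w_1,\dots,w_n]$ with $D_i\kappa+Dw_i=0$. For $v=\kappa+Wu+w$, define near the origin

$$G(u,s,x,w)=\frac12\int_{-1}^1\nabla_dh(u,x+\tau sv)\,v\,d\tau .$$

This function is smooth and even in the scalar $s$, and

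$$h(u,x+sv)-h(u,x-sv)=2s\,G(u,s,x,w). \tag{7}$$

At the origin,

$$G=0,\qquad \nabla_uG=0,\qquad \partial_sG=0,\qquad \nabla_{(x,w)}G=[D_\kappa,\ D]. \tag{8}$$

Divide time into epochs of $2N$ steps. Within an epoch let $s_\tau=\frac\delta2\min(\tau,2N-\tau)$ for $0\le\tau<2N$. The peak value is $\varepsilon=N\delta/2$, and $\sum_\tau s_\tau=N\varepsilon$. Each epoch has a sign $\xi=\pm1$.

In both constructions below, $\varepsilon=O(\sqrt\delta)$ and $\|d_t-\xi s_\tau\kappa\|\le\delta/4$. Hence $d_t$ is admissible, also across epochs, and

$$u^*(d_t)=\xi s_\tau b+O(\delta). \tag{9}$$

**Part (a).** By (R2), we can restrict $(x,w)$ to a $p$-dimensional subspace on which $[D_\kappa,D]$ is invertible. The implicit function theorem then gives a smooth solution $(x,w)(u,s)$ of $G=0$. It is even in $s$ by uniqueness, and it is $O(\|u\|^2+s^2)$ by (8). Put $\psi(u,s)=x+s(\kappa+Wu+w)$. By (7),

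$$h(u,\psi(u,s))=h(u,\psi(u,-s)),\qquad \|\psi(u,s)-s\kappa\|\le K(\|u\|^2+s^2) \tag{10}$$

for a constant $K>0$.

Let $R=\sqrt{\delta/(8K)}$. Choose $N=\lfloor c_1\delta^{-1/2}\rfloor$, with $c_1>0$ so small that $\varepsilon\le R$ and $\varepsilon\|b\|\le R/4$. Set $\nu_t=0$ and

$$d_t=\begin{cases}\psi(u_t,\xi s_\tau),&\|u_t\|\le R,\\ \xi s_\tau\kappa,&\text{otherwise.}\end{cases}$$

Then $\|d_t-\xi s_\tau\kappa\|\le2KR^2=\delta/4$, and $\|u^*(d_t)\|\le R/2$ by (9).

Fix the history before an epoch and compare the two signs. By (10), the runs have the same inputs up to and including the first input of norm greater than $R$. If such an input occurs, its error is at least $R/2$. If not, both runs use the same input at $\tau=N$, when their optima are $2\varepsilon\|b\|-O(\delta)$ apart.

In either case one sign produces an error $\Omega(\sqrt\delta)$. Choose that sign in every epoch. Since the controller is deterministic, this defines a fixed admissible sequence.

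**Part (b).** Let $N=\lfloor c_1\delta^{-1/5}\rfloor$ with $0<c_1\le1$, and let $J=\delta^{7/5}$. Set $d_t=\xi s_\tau\kappa+a_t$. The signs are uniform, $a_t$ is uniform on the ball of radius $J$, $\nu_t$ is uniform on the ball of radius $\delta^2$, and all are independent.

Fix a small input $u$ and $0\le s\le\varepsilon$, and compare the output laws for the two signs. Translating a uniform law on a ball of radius $J$ by $z$ changes it by $O(\|z\|/J)$ in total variation. Replacing $a_t$ by $a_t+\xi sWu$ thus costs $O(\varepsilon\|u\|/J)$.

After this replacement, (7) and (8), with $x=a_t$ and $w=0$, show that the noise-free outputs differ by $O(\varepsilon(J+\|u\|^2+\varepsilon^2))$. Now apply the translation bound to $\nu_t$. The original output laws have total variation distance at most

$$C\varepsilon\left(\frac{\|u\|}{J}+\frac{J+\|u\|^2+\varepsilon^2}{\delta^2}\right). \tag{11}$$

Let $S=5N\varepsilon\|b\|=O(c_1^2\delta^{3/5})$. Condition on the controller's random seed and on the history before the epoch. Couple the outputs of the two runs maximally at each step, for as long as their histories agree and the sum of $\|u_t\|$ over the epoch, including the current input, is at most $S$. By (11), the probability that the runs separate during this period is at most

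$$C\varepsilon\left(\frac SJ+\frac{2NJ+S^2+2N\varepsilon^2}{\delta^2}\right)=O\big(c_1^3+c_1^2+c_1^5+c_1^4\delta^{1/5}\big).$$

Fix $c_1$ so that this is at most $1/2$. On the complementary event there are two cases.

- The sum exceeds $S$ in both runs. Since $\|u^*(d_t)\|\le2\varepsilon\|b\|$, each run has total error at least $N\varepsilon\|b\|$.
- The inputs agree throughout the epoch. By (9), the two total errors add up to at least $2N\varepsilon\|b\|-O(N\delta)\ge N\varepsilon\|b\|$.

Averaging over the sign, the expected total error in each epoch is at least $N\varepsilon\|b\|/4$. This is $\varepsilon\|b\|/8=\Omega(\delta^{4/5})$ per step. ∎

## Appendix C: Proof of Proposition 3

We use the transversality method of singularity theory [16]. The external result needed is Sard's theorem: the critical values of a smooth map between manifolds form a null set. In particular, the smooth image of a manifold of lower dimension is null. Below, $d$ ranges over a small open neighborhood of $\mathcal D$.

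**Separation.** This is the usual count behind [10], [11]. Fix distinct $v_1,\dots,v_{2m+1}\in\mathcal U$. For $d\ne d'$, the linear map $P\mapsto(P(v_j,d)-P(v_j,d'))_j$ is onto. To see this, multiply Lagrange polynomials of degree $2m$ in $u$ by linear functions of $d$.

The triples $(d,d',P)$ with $d\neq d'$ and $h(v_j,d)=h(v_j,d')$ for all $j$ therefore form a manifold of dimension $\dim\mathcal P+2m-p(2m+1)<\dim\mathcal P$. Its projection to $\mathcal P$ is null.

**Parametrizing blind points.** For fixed $(u,d)$, the derivatives of $h_0+P$ up to order $2m+1$ are an invertible affine function of $P$, which depends smoothly on $(u,d)$. We use them as coordinates in place of $P$. They consist of $y=h$, $H=\nabla_uh$, the matrices $D,D_1,\dots,D_n$, and remaining coordinates that include $\nabla_d^2h$.

Let $q=\min(p,m-1)$ and $\ell=p-q$. Condition (2) holds exactly when some $q$-dimensional subspace $\mathcal S\subset\mathbb R^p$ satisfies

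$$D\kappa=0,\qquad \operatorname{range}D\subset\mathcal S,\qquad D_i\kappa\in\mathcal S\quad(1\le i\le n). \tag{12}$$

The tuples $(\kappa,\mathcal S,D,D_1,\dots,D_n)$ satisfying (12) form a vector bundle $Y$ over the product of a sphere and a Grassmannian. If $p\ge m$, then

$$\dim Y=(m-1)+q\ell+(m-1)q+n(pm-\ell)=(n+1)(pm-\ell).$$

Next, let $F$ be a relatively open face of $\mathcal U$, possibly its interior. If the optimum lies in $F$, the components of $\nabla f(u)+H^T\nabla g(y)$ tangent to $F$ vanish.

- Where $\nabla g(y)\ne0$, these $\dim F$ equations are independent in $H$. They define a manifold of triples $(u,y,H)$, $u\in F$, of dimension $p+pn$.
- Where $\nabla g(y)=0$, the input is the unique critical point of $f$ on $F$, if there is one. These triples also lie in a manifold of dimension $p+pn$.

Multiply each of these manifolds by $Y$, by the domain of $d$, and by the space of the remaining coordinates. We obtain finitely many manifolds with smooth maps to $\mathcal P$. Their images contain every $P$ for which $h$ satisfies Assumption 1 and has a blind point.

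**Part (a).** For $p\ge m$, these manifolds have dimension

$$\dim\mathcal P+m-(n+1)(p-m+1).$$

This is less than $\dim\mathcal P$ exactly when $p\ge p^*$. Their images are then null.

**Part (b).** If $p<p^*$, then $m\ge2$, $q\ge1$ and $(n+1)\ell\le m$. Let $X$ be the manifold above for which $F$ is the interior of $\mathcal U$ and $\nabla g(y)\ne0$. Let $\pi:X\to\mathcal P$ be its map. Let $X_0\subset X$ be the set where at least one of the following fails:

$$\operatorname{rank}D=q,\qquad \operatorname{rank}[D,D_\kappa]=p,\qquad \nabla g(y)^TD_1\kappa\ne0. \tag{13}$$

The set $X_0$ is null, because each condition holds almost everywhere:

- $D$ is an arbitrary linear map from $\kappa^\perp$ to $\mathcal S$, and $q\le m-1$.
- $D_\kappa$ is a surjective linear function of the free coordinates $\nabla_d^2h$, and $p-q\le m$.
- Almost every $\mathcal S$ is not orthogonal to $\nabla g(y)$, and $D_1\kappa$ is arbitrary in $\mathcal S$.

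By Sard's theorem, almost every $P$ is a regular value both of $\pi$ and of its restriction to the hypersurface $\{d\in\partial\mathcal D\}$. Cover the regular points of $\pi$ by countably many charts in which $\pi$ is a projection. Fubini's theorem then shows that, for almost every $P$, the complement of $X_0$ is dense in the fiber $\pi^{-1}(P)$.

Fix such a $P$, and suppose that $h$ meets the hypotheses of (b) and has a blind point. Then the fiber has a point with $d\in\mathcal D$. The fiber is transverse to the hypersurface, so it also has a point with $d$ interior. By density we may take this point outside $X_0$.

At this point $u$ is interior and stationary, so $u=u^*(d)$. The first condition in (13) gives $\operatorname{range}D=\mathcal S$ and hence (R1). The second is (R2). Finally,

$$\nabla u^*(d)\kappa=-(\nabla_u^2\Phi)^{-1}(\nabla_d\nabla_u\Phi)\kappa .$$

Since $D\kappa=0$, the first entry of $(\nabla_d\nabla_u\Phi)\kappa$ is $\nabla g(y)^TD_1\kappa\ne0$. This gives (R3).

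**Part (c).** Write $d=(x,s)$ with $x\in\mathbb R^{m-1}$, and define

$$h_1=x_1-u_1s,\qquad h_j=x_j\quad(2\le j\le q).$$

If $\ell\ge1$, choose distinct coordinates $z_{li}$ of $d$, for $1\le l\le\ell$ and $0\le i\le n$, with $z_{10}=s$. This is possible because $(n+1)\ell\le m$. Define the remaining outputs by

$$h_{q+l}=s\Big(z_{l0}+\sum_{i=1}^nu_iz_{li}\Big).$$

Then $\nabla_u^2\Phi=I$ and $u^*(d)=se_1$.

At $d=0$ take $\kappa=e_m$. The range of $D$ is spanned by the first $q$ unit vectors. We have $D\kappa=0$, $D_1\kappa=-e_1$, and $D_i\kappa=0$ for $i>1$. The last $\ell$ rows of $D_\kappa$ are nonzero multiples of distinct unit vectors, and $\nabla u^*\kappa=e_1$. Thus $0$ is a regular blind point.

It remains to show that such a point persists under perturbation. Assumption 1, interiority, (R2) and (R3) are open conditions. If $p<m$, then $D$ remains onto and has a kernel vector near $e_m$, which completes the proof in this case.

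Let $p\ge m$, so that $q=m-1$. For a nearby plant and $d$ near $0$, partition $D$ at $(u^*(d),d)$ and define

$$D=\begin{bmatrix}D_{11}&D_{12}\\D_{21}&D_{22}\end{bmatrix},\qquad \kappa(d)=\begin{bmatrix}-D_{11}^{-1}D_{12}\\1\end{bmatrix},\qquad \Lambda=[-D_{21}D_{11}^{-1},\ I_\ell],$$

where $D_{11}$ is an invertible $q\times q$ matrix. Set

$$\Gamma(d)=(\Lambda D\kappa,\ \Lambda D_1\kappa,\dots,\Lambda D_n\kappa)\in\mathbb R^{(n+1)\ell}.$$

The first $q$ entries of $D\kappa$ vanish, and $\ker\Lambda$ is spanned by the first $q$ columns of $D$. Hence $\Gamma(d)=0$ implies $D\kappa=0$ and (R1).

For the unperturbed plant, $D_{11}=I$, $\kappa(d)=(se_1,1)$ and $D_{21}=O(|s|)$. Therefore

$$\Gamma_{10}=2s+O(\|d\|^2),\qquad \Gamma_{li}=z_{li}+O(|s|+\|d\|^2)\quad\text{for }(l,i)\ne(1,0).$$

Restrict $\Gamma$ to the subspace spanned by the coordinates $z_{li}$. Its Jacobian at $0$ is triangular with diagonal $(2,1,\dots,1)$, and so it is invertible. A $C^3$-small change of the plant gives a $C^1$-small change of $\Gamma$. By the inverse function theorem, $\Gamma$ keeps a zero near $0$. With $\kappa(d)$ normalized, this zero is a regular blind point. ∎
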